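\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\oS}{\mathsf{S}}
\newcommand{\oF}{\mathsf{F}}
\newcommand{\oZ}{\mathsf{Z}}
\newcommand{\oB}{\mathsf{B}}
\newcommand{\seeapp}[1]{\noindent\emph{Proof:} See Appendix~\ref{#1}.\medskip}

\begin{document}

\title{Myopic Channel Choice in Energy-Delay Spectrum Access: A Sharp Factor-Two Threshold for Identical, Positively Correlated Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A secondary user can sense one of $N$ licensed channels per slot, sleep to save energy, or fall back on a priced dedicated channel. It pays a penalty that grows with the delay of its packet. This energy-delay tradeoff has been studied under the assumption that the user senses the channel most likely to be idle. We determine for which penalties this myopic choice is always optimal. The channels are independent, identical, two-state Markov chains with nonnegative correlation, sensed without error and started in steady state. Let $w(l)$ be the loss in a failed slot at delay $l$, that is, the forgone net revenue plus the penalty, and let the sensing cost be less than $w(1)$. We prove that the myopic choice is average optimal for every $N$, every such channel law and every price of the dedicated channel if and only if $w(\infty)\le 2w(1)$. Moreover, the worst-case ratio over these parameters between the best myopic average loss and the optimal average loss is exactly $\max\{1,w(\infty)/(2w(1))\}$. As a special case, the optimality theorem of Ahmad et al.\ for throughput extends to users that pay for sensing and may sleep.
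\end{abstract}

\section{Introduction}

In opportunistic spectrum access (OSA), a secondary user (SU) transmits on licensed channels while their primary users are silent. Sensing consumes energy, and waiting for an idle channel delays packets. An SU that cares about both has to decide when to sense, where to sense, and when to give up and pay for a dedicated channel.

Habachi, Hayel and El-Azouzi \cite{HHE} formulated this problem as a partially observable Markov decision process (POMDP) and studied threshold policies for one licensed channel. For several channels they fixed the second decision in advance: the SU senses the channel that is most likely to be idle. We call this the \emph{myopic} choice. For identical, positively correlated channels it is a round robin that needs no knowledge of the transition probabilities. But the multichannel policies of \cite{HHE} achieve the optimal tradeoff only if nothing is lost by this restriction, and that question was not examined.

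Much is known when throughput is the only objective. Zhao, Krishnamachari and Liu \cite{ZKL} found the round-robin structure and proved its optimality for two identical channels. Ahmad, Liu, Javidi, Zhao and Krishnamachari \cite{Ahmad} proved optimality for any number of positively correlated channels, and gave a counterexample under negative correlation. There are extensions to sensing several channels at once \cite{AL,LLA} and to channels with more states \cite{OT}; see \cite{NM} for a review. Chen, Tong and Zhao \cite{CTZ} obtained optimality for effective bandwidth, a delay measure based on the total number of successful slots. In these optimality results the SU senses in every slot and pays nothing for it. Chen, Zhao and Swami \cite{CZS} allowed the SU to sleep under an energy constraint, and established threshold properties of the sensing and access decisions. We know of no earlier result that identifies the optimal channel choice for general $N$ when sensing is costly and optional, or when the cost depends on the age of the packet.

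A delay penalty changes the nature of the question. Failed sensing is cheap just after a transmission and expensive in the middle of a long outage. The SU may therefore prefer to leave a good channel for one slot and look for a spare while looking is cheap. Proactive sensing of this kind is a familiar design idea \cite{KS}. We find the exact growth of the penalty at which it can begin to pay.

Let $w(l)$ be the loss in a failed slot at delay $l$, measured against a successful licensed transmission. For identical channels with nonnegative correlation, perfect sensing, and a sensing cost below $w(1)$, our contributions are the following.
\begin{itemize}
\item With a constant penalty, the myopic choice is optimal from every belief and over every finite horizon (Theorem~\ref{th:const}). Myopic policies therefore achieve the whole tradeoff between throughput, sensing energy and use of the dedicated channel.
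\item If $w(\infty)\le 2w(1)$, the myopic choice is optimal from the steady state, over every finite horizon and on average, jointly with the sleep and fallback decisions (Theorem~\ref{th:sep}). A finer sufficient condition covers the three multichannel scenarios of \cite{HHE} for every $N$.
\item The constant $2$ is sharp. Over all $N$, all channel laws and all prices of the dedicated channel, the worst-case ratio of the myopic to the optimal average loss is exactly $\max\{1,w(\infty)/(2w(1))\}$ (Theorem~\ref{th:price}). It is infinite for every unbounded penalty.
\end{itemize}

\begin{table}[h]
\caption{Table of symbols}
\centering
\begin{tabular}{|l|l|}\hline
$\alpha,\beta$ & probability that an idle, resp.\ busy, channel is idle in the next slot\\\hline
$\rho,\pi$ & correlation $\alpha-\beta$ and stationary idle probability\\\hline
$\lambda,l$ & belief vector and packet delay\\\hline
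$\Phi,c_s,f(l)$ & reward per packet, sensing cost and delay penalty\\\hline
$P_p,P_{3G},P$ & licensed price, dedicated price and their difference\\\hline
$w(l)$ & loss in a failed slot, $\Phi-P_p+f(l)$\\\hline
$c,h,H$ & $\min\{c_s,P\}$, $\min\{w(1),P\}$ and $\min\{w(\infty),P\}$\\\hline
$J_T,J_T^m$ & optimal and best myopic loss over $T$ slots\\\hline
$g^*,g^m$ & optimal and best myopic average loss\\\hline
\end{tabular}
\end{table}

Section~\ref{s:model} describes the network. Section~\ref{s:pomdp} sets up the POMDP and states two lemmas. Section~\ref{s:opt} gives the optimality results, and Section~\ref{s:price} gives the loss beyond the threshold. Section~\ref{s:num} evaluates the bounds on examples, and Section~\ref{s:conc} concludes. All proofs are in the Appendix.

\section{Cognitive radio network model}\label{s:model}

We use the model of \cite{HHE} with $N\ge2$ independent and statistically identical licensed channels. Each channel is a two-state Markov chain. It is idle in the next slot with probability $\alpha$ if it is idle now, and with probability $\beta$ if it is busy now. Throughout the paper
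\[
0<\beta\le\alpha<1,\qquad \rho=\alpha-\beta,\qquad \pi=\frac{\beta}{1-\rho}.
\]
We will use the identities
\begin{equation}\label{eq:id}
\pi=\pi\alpha+(1-\pi)\beta,\qquad \frac{\pi}{1-\pi}=\frac{\beta}{1-\alpha}.
\end{equation}
The SU holds one packet at a time and obtains a new one after each transmission. It can sense at most one channel per slot, without error. It also has a dedicated channel, which is always available but more expensive.

\section{Partially Observable Markov Decision Process Framework}\label{s:pomdp}

\subsubsection{State}
The state is $(\lambda,l)$. Here $\lambda_i$ is the conditional probability that channel $i$ is idle in the current slot, and $l$ is the delay of the current packet. A new packet has $l=1$, and $l$ increases by one in each slot without a transmission. The system starts with $l=1$.

\subsubsection{Action}
Under action $0$ the SU sleeps. Under actions $1$ and $2$ it senses a channel of its choice and transmits on it if it is idle. If the channel is busy, the SU waits under action $1$ and uses the dedicated channel under action $2$.

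\subsubsection{Observation and belief}
We write $\lambda[i{:}z]$ for $\lambda$ with coordinate $i$ replaced by $z$. Let
\[
\Omega z=z\alpha+(1-z)\beta=\rho z+(1-\rho)\pi,
\]
applied to vectors coordinate by coordinate. The next belief is $\Omega\lambda$ after sleeping. It is $\Omega(\lambda[i{:}1])$ if channel $i$ is found idle, and $\Omega(\lambda[i{:}0])$ if it is found busy.

\subsubsection{Channel choice policy}
Policies may be randomized and may depend on the whole history. A policy is \emph{myopic} if, whenever it senses, it senses a channel of largest belief. Its choice among the actions $0,1,2$ is unrestricted. Since $\Omega$ preserves order, the myopic choice is a round robin \cite{ZKL}: keep a channel until it is found busy, then move to the next one.

A belief is \emph{regular} if at most one coordinate exceeds $\pi$. The stationary belief $\vec\pi=(\pi,\dots,\pi)$ is regular, and myopic policies keep regular beliefs regular.

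\subsubsection{Reward and costs}
A delivered packet earns $\Phi$ and sensing costs $c_s$. A transmission costs $P_p$ on a licensed channel and $P_{3G}$ on the dedicated one. As in the action-value functions of \cite{HHE}, a nondecreasing penalty $f(l)$ is charged in each slot in which the packet is not sent. Put
\[
w(l)=\Phi-P_p+f(l),\qquad w(\infty)=\sup_l w(l)\le\infty,\qquad P=P_{3G}-P_p .
\]
We always assume $0<P<\infty$ and $0\le c_s\le w(1)$. The \emph{loss} in a slot is $\Phi-c_s-P_p$ minus its reward. There are four outcomes.
\begin{center}
\begin{tabular}{|c|l|c|c|}\hline
 & outcome & reward & loss\\\hline
$\oS$ & idle channel, packet sent & $\Phi-c_s-P_p$ & $0$\\\hline
$\oZ$ & sleep & $-f(l)$ & $w(l)-c_s$\\\hline
$\oF$ & busy channel, wait & $-c_s-f(l)$ & $w(l)$\\\hline
$\oB$ & busy channel, dedicated transmission & $\Phi-c_s-P_{3G}$ & $P$\\\hline
\end{tabular}
\end{center}
Losses are nonnegative, and minimizing loss is the same as maximizing reward. All ratios below are ratios of losses.

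Let $J_T(\lambda)$ be the least expected loss over $T$ slots from the belief $\lambda$. The average loss of a policy is the $\limsup$ of its expected loss per slot from $\vec\pi$, and $g^*$ is its infimum over policies. The same quantities for myopic policies are $J_T^m(\lambda)$ and $g^m$. Finally, let
\begin{equation}\label{eq:const}
c=\min\{c_s,P\},\qquad h=\min\{w(1),P\},\qquad H=\min\{w(\infty),P\}.
\end{equation}

The optimal loss of a POMDP is concave in the belief \cite{SS}, because information never hurts. We need a bound in the other direction. Call a concave function $u$ on $[0,1]$ \emph{$h$-flat} if
\begin{equation}\label{eq:flat}
u(z)\le z\,u(1)+(1-z)\bigl(u(0)+h\bigr)\qquad\text{for all }z\in[0,1].
\end{equation}
This says that learning the state of a channel is not profitable if a busy answer is charged $h$. The next two lemmas hold for any constant $h\ge0$.

\begin{lemma}\label{l:flat}
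If $u$ is $h$-flat, $0\le p\le q\le1$ and $\theta\in[0,1]$, then
\[
u\bigl(\theta q+(1-\theta)p\bigr)\le\theta u(q)+(1-\theta)\bigl(u(p)+h\bigr).
\]
\end{lemma}
\seeapp{a:flat}

\begin{lemma}\label{l:exch}
Let $U,D:[0,1]^N\to\mathbb R$ be symmetric and concave in each coordinate, with $D\ge U+h$. Let
\begin{equation}\label{eq:Q}
Q^i(\lambda)=\lambda_iU(\lambda[i{:}1])+(1-\lambda_i)D(\lambda[i{:}0]).
\end{equation}
If $i\ne j$, $\lambda_j\ge\lambda_i$ and $z\mapsto U(\lambda[j{:}1][i{:}z])$ is $h$-flat, then $Q^j(\lambda)\le Q^i(\lambda)$.
\end{lemma}
\seeapp{a:exch}

Here $U$ and $D$ stand for the remaining loss after an idle and after a busy observation. The lemma reduces the choice of channel to one quantity: the value of information about a second channel to an SU that has just found an idle one.

\section{Optimality of the myopic channel choice}\label{s:opt}

We begin with a penalty that does not depend on the delay.

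\begin{theorem}\label{th:const}
If $f$ is constant, then $J_T^m(\lambda)=J_T(\lambda)$ for every $T$ and every $\lambda\in[0,1]^N$.
\end{theorem}
\seeapp{a:const}

With $c_s=0$ and $P\ge w(1)$, neither sleep nor fallback is needed, and we recover the undiscounted theorem of \cite{Ahmad}. The proof there uses that the myopic value is affine in each belief, which is lost once the decision to sleep depends on the beliefs. Inequality \eqref{eq:flat} takes the place of the coupling bound \cite[Lemma~3]{Ahmad}.

\begin{corollary}\label{c:front}
Fix a horizon and an initial belief. For every policy there is a myopic policy that, in expectation, delivers at least as many packets, senses no more often, and uses the dedicated channel no more often.
\end{corollary}
\seeapp{a:const}

Since the SU always holds exactly one packet, its throughput determines its mean delay by Little's law, as noted in \cite{HHE}. Corollary~\ref{c:front} thus settles the channel choice for the tradeoff between sensing energy and mean delay. A growing penalty also weighs the tail of the delay. This is the subject of the main optimality result.

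\begin{theorem}\label{th:sep}
Let $X=\max\{\rho H,\;h+\beta H/\alpha\}$ and suppose that
\begin{equation}\label{eq:C}
\rho\bigl(\alpha h+(1-\alpha)X\bigr)+\frac{\beta}{1-\alpha}\,(c-\alpha h)^+\le h .
\end{equation}
Then $J_T^m(\lambda)=J_T(\lambda)$ for every $T$ and every regular $\lambda$, and some myopic policy attains $g^*$. Condition \eqref{eq:C} holds for all $0<\beta\le\alpha<1$ whenever $H\le2h$. In particular it holds whenever $w(\infty)\le2w(1)$.
\end{theorem}
\seeapp{a:sep}

The factor two has a simple meaning. A search for a spare channel costs $w(1)$ per failed slot, and it may avoid a later search that costs up to $w(\infty)$ per failed slot. But the spare helps only if it outlives the channel in use, which happens about half of the time.

The proof must deal with policies that collect several spares, recheck them, and adapt their sleep and fallback decisions to what they find. We do this by giving the SU free information about its spares, in the spirit of information relaxations \cite{BSS}. In the relaxed problem the myopic choice turns out to be optimal at every belief. A myopic SU that starts from a regular belief never has a spare, so it never receives the free information.

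\section{The price of the myopic channel choice}\label{s:price}

Beyond the threshold, the loss of the myopic choice is bounded as follows.

\begin{proposition}\label{p:up}
Assume $w(1)>0$ and let $\kappa=\max\{1,H/(2h)\}$. Then $J_T^m(\lambda)\le\kappa J_T(\lambda)$ for every $T$ and every regular $\lambda$, and $g^m\le\kappa g^*$.
\end{proposition}
\seeapp{a:up}

For the converse, define
\[
\bar H=\inf_{K\ge1}\frac{w(1)+\dots+w(K-1)+P}{K}.
\]
This is the least loss per slot in an endless run of busy observations, when the SU may fall back every $K$ slots.

\begin{proposition}\label{p:low}
Fix $w$, $P$ and $c_s<w(1)$. Then
\[
\sup_{N,\alpha,\beta}\ \frac{g^m}{g^*}\ \ge\ \frac{\bar H}{2w(1)} .
\]
\end{proposition}
\seeapp{a:low}

The competing policy splits the channels into two halves. It runs one round robin in odd slots and another in even slots. On many slow channels this doubles the number of failed slots, but two consecutive failures become rare. The two propositions together give the exact answer.

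\begin{theorem}\label{th:price}
Fix $w$ and $c_s<w(1)$. Taking the supremum over $N\ge2$, $0<\beta\le\alpha<1$ and $P>0$, we have
\[
\sup\ \frac{g^m}{g^*}=\max\Bigl\{1,\frac{w(\infty)}{2w(1)}\Bigr\}.
\]
An average optimal myopic policy exists for all of these parameters if and only if $w(\infty)\le2w(1)$, that is, if and only if
\[
\sup_l f(l)-f(1)\le\Phi-P_p+f(1).
\]
\end{theorem}
\seeapp{a:price}

Neither the threshold nor the worst-case ratio depends on the sensing cost. Note that the theorem lets the price of the dedicated channel vary. For a fixed $P$, the myopic choice is always optimal if $H\le2h$ and is sometimes suboptimal if $\bar H>2w(1)$. We do not determine the exact boundary between these two conditions.

\section{Numerical Illustrations}\label{s:num}

The numbers in this section are evaluations of our bounds, not simulations.

\subsection{Scenarios in which the myopic choice is optimal}
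The multichannel experiments of \cite{HHE} use $\Phi=350$, $P_p=100$, $P_{3G}=800$, $c_s=50$ and $f(l)=10\log l$. Thus $c=50$, $h=250$ and $H=700$. Although $H>2h$, condition \eqref{eq:C} holds in all three scenarios.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
scenario & $\alpha$ & $\beta$ & left side of \eqref{eq:C} & $h$\\\hline
1 & 0.15 & 0.10 & 33.8 & 250\\\hline
2 & 0.85 & 0.70 & 50.5 & 250\\\hline
3 & 0.95 & 0.05 & 242.1 & 250\\\hline
\end{tabular}
\end{center}
The channel choice assumed there is therefore optimal for every $N$. Since the left side of \eqref{eq:C} is nondecreasing in $H$ and $H\le P$, the same holds for any nondecreasing penalty with $f(1)=0$.

\subsection{A scenario in which it is not}
Keep $\Phi$, $P_p$ and $c_s$. Let $P_{3G}=2850$, $f(1)=0$ and $f(l)=1250$ for $l\ge2$, so that $\bar H=1500$. Take $\alpha=0.999$, $\pi=0.1$ and $N=4000$. Inequalities \eqref{eq:gm} and \eqref{eq:gs} in the Appendix give $g^m\ge9.70$ and $g^*\le6.19$.

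\section{Conclusion and perspectives}\label{s:conc}

For identical channels with nonnegative correlation that start in steady state, the choice of channel separates from the sleep and fallback decisions as long as delay at most doubles the loss in a failed slot. Round robin is then optimal. Beyond that point, its worst-case loss ratio over channel laws, numbers of channels and dedicated prices is $w(\infty)/(2w(1))$, and two interleaved round robins suffice to approach this gap.

Several questions remain. We do not know whether $\bar H\le2w(1)$ is sufficient when the price of the dedicated channel is fixed. We have identified where the SU should sense, but the optimal sleeping times still come from a dynamic program. Sensing errors and channels with different statistics are not covered by our proofs.

\appendix

\subsection{Proof of Lemma \ref{l:flat}}\label{a:flat}
Let $z=\theta q+(1-\theta)p$. The case $z=1$ is immediate. Otherwise let $\ell$ be the affine function that agrees with $u$ at $z$ and $1$. The function $v=\ell-u$ is convex and vanishes at $z$ and $1$. Hence $v(q)\le0$, and $v$ is nonincreasing on $[0,z]$. Inequality \eqref{eq:flat} at $z$ says that $v(0)\le h$, so $v(p)\le h$. The claim follows from $u(z)=\theta\ell(q)+(1-\theta)\ell(p)$.

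\subsection{Proof of Lemma \ref{l:exch}}\label{a:exch}
Let $a=\lambda_j$ and $b=\lambda_i$. By symmetry we may assume $a>b$. Put $u(z)=U(\lambda[j{:}1][i{:}z])$ and $d(z)=D(\lambda[j{:}0][i{:}z])$. Symmetry and $D\ge U+h$ give
\[
Q^j=a\,u(b)+(1-a)d(b),\qquad Q^i=b\,u(a)+(1-b)d(a),\qquad d(1)\ge u(0)+h .
\]
Lemma~\ref{l:flat} with $p=0$, $q=a$ and $\theta=b/a$ gives
\[
a\,u(b)\le b\,u(a)+(a-b)\bigl(u(0)+h\bigr)\le b\,u(a)+(a-b)d(1).
\]
Concavity of $d$ gives $(1-a)d(b)\le(1-b)d(a)-(a-b)d(1)$. Adding the two inequalities yields $Q^j\le Q^i$.

\subsection{Proofs of Theorem \ref{th:const} and Corollary \ref{c:front}}\label{a:const}
When $f$ is constant the delay is irrelevant, and a busy observation costs $h$. Put $U=J_{n-1}\circ\Omega$ and $D=U+h$. With $Q^i$ as in \eqref{eq:Q},
\[
J_0=0,\qquad J_n=\min\bigl\{w(1)-c_s+U,\;Q^1,\dots,Q^N\bigr\}.
\]
By induction $J_n$ is symmetric and concave in each coordinate.

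Suppose that $J_{n-1}$ is $h$-flat in each coordinate, as $J_0$ is. Then so is $U$, by Lemma~\ref{l:flat} with $p=\beta$ and $q=\alpha$. This means that $Q^i\ge U$ for every $i$. Since $c_s\le w(1)$, it follows that $J_n\ge U$. Therefore
\[
J_n(\lambda)\le Q^i(\lambda)\le\lambda_iJ_n(\lambda[i{:}1])+(1-\lambda_i)\bigl(J_n(\lambda[i{:}0])+h\bigr),
\]
so $J_n$ is $h$-flat in each coordinate. Lemma~\ref{l:exch} now applies at every stage, which proves the theorem.

For the corollary, let $(n_1,n_2,n_3)$ be the expected numbers of deliveries, sensing slots and dedicated transmissions. The triples of myopic policies form a polytope. Suppose that some policy is not dominated by any point of it. By separation, there are weights $\Phi,c_s,P\ge0$ for which this policy has a strictly larger value of $\Phi n_1-c_sn_2-Pn_3$ than every myopic policy. After a small perturbation the weights are positive. This objective is the reward in our model with $f=0$ and $P_p=0$. If $c_s\le\Phi$, we contradict Theorem~\ref{th:const}. If $c_s>\Phi$, the objective is at most zero because $n_1\le n_2$, and the myopic policy that always sleeps attains zero. This is again a contradiction.

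\subsection{Proof of Theorem \ref{th:sep}}\label{a:sep}

\subsubsection{The condition $H\le2h$}
Let $0\le c\le h\le H$ be any constants, and put $\delta=(c-\alpha h)^+$. By \eqref{eq:id},
\begin{equation}\label{eq:delta}
\delta\le(1-\alpha)h,\qquad \frac{\pi}{1-\pi}\,\delta=\frac{\beta}{1-\alpha}\,\delta\le\beta h .
\end{equation}
Suppose that $H\le2h$. Since $2\rho^2\le1+\rho$ and $\rho\beta\le\alpha^2/4$, we have $\rho X\le(1+\rho)h$. The left side of \eqref{eq:C} is then at most $[\rho\alpha+(1-\alpha)(1+\rho)+\beta]h=h$.

\subsubsection{General waiting costs}
We prove the finite-horizon statement for a wider class of costs, which is needed for Proposition~\ref{p:up}. The slots in which a packet has waited form a word $x$ in the letters $\oF$ and $\oZ$. The empty word is $\emptyset$. Charge $\psi(x)$ to each packet, including the last unfinished one, and charge $P$ for each outcome $\oB$. Assume that, for constants $0\le c\le h\le H$ that satisfy \eqref{eq:C}, the following hold.
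\begin{itemize}
\item[(W1)] $\psi\ge0$, $\psi(\emptyset)=0$, $\min\{\psi(\oF),P\}\ge h$, and $\psi(xy)\ge\psi(x)+\psi(y)$ for all $x,y$.
\item[(W2)] Either $P\le c$, or $\psi(x\oF y)\le\psi(x\oZ y)+c$ for all $x,y$.
\item[(W3)] Either $P\le H$, or $\psi(x\oF y)\le\psi(xy)+H$ for all $x,y$.
\end{itemize}
Our model is the case
\begin{equation}\label{eq:psi}
\psi(x)=w(1)+\dots+w(|x|)-c_s\cdot(\text{number of letters $\oZ$ in }x),
\end{equation}
which satisfies (W1)--(W3) with the constants \eqref{eq:const}.

\subsubsection{The relaxed problem}
Call $\lambda$ \emph{resolved} if every coordinate lies in $[0,\pi]\cup\{1\}$. Given any $\lambda$, form a random resolved vector $\lambda'$ as follows. Independently for each coordinate $z>\pi$, replace it by $1$ with probability $(z-\pi)/(1-\pi)$ and by $\pi$ otherwise. Put $(\G\varphi)(\lambda)=\E\varphi(\lambda')$.

In each coordinate in turn, $\G$ replaces the graph over $[\pi,1]$ by its chord. Hence it preserves symmetry, monotonicity and concavity in each coordinate. Also $\G\varphi\le\varphi$ if $\varphi$ is concave in each coordinate, and $\G\varphi=\varphi$ at resolved vectors.

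Starting from $V_0(\lambda,x)=\psi(x)$, define
\begin{align*}
Y_n(\lambda,x)&=\min\bigl\{V_n(\lambda,x\oF),\ \psi(x)+P+V_n(\lambda,\emptyset)\bigr\},\\
U_n(\cdot,x)&=\psi(x)+\G\bigl[V_{n-1}(\Omega\,\cdot,\emptyset)\bigr],\\
D_n(\cdot,x)&=\G\bigl[Y_{n-1}(\Omega\,\cdot,x)\bigr],\\
Q_n^0(\lambda,x)&=V_{n-1}(\Omega\lambda,x\oZ),\\
Q_n^i(\lambda,x)&=\lambda_iU_n(\lambda[i{:}1],x)+(1-\lambda_i)D_n(\lambda[i{:}0],x)\qquad(1\le i\le N),\\
V_n(\lambda,x)&=\min_{0\le i\le N}Q_n^i(\lambda,x).
\end{align*}
With $\G$ replaced by the identity, this is the dynamic program of the true problem with $n$ slots to go, where the value includes the waiting cost of the current packet. The minimum in $Y_n$ is the choice between actions $1$ and $2$.

\begin{lemma}\label{l:basic}
The following hold at every stage.
\begin{itemize}
\item[(a)] $V_n(\lambda,x)\ge\psi(x)+V_n(\lambda,\emptyset)$.
\item[(b)] $U_n+h\le D_n\le U_n+P$ and $Y_n\le V_n+H$.
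\item[(c)] $V_n,Y_n,U_n,D_n$ are symmetric in $\lambda$, and concave and nonincreasing in each coordinate. Moreover $V_n\le V_{n+1}$, $Y_n\le Y_{n+1}$, and $V_n$ is at most the true optimal value.
\item[(d)] $Q_n^i(\lambda,x)\le Q_n^0(\lambda,x)+c-\lambda_ih$ for $1\le i\le N$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Suppose that $\psi(xy)\le\psi(x'y)+a$ for all words $y$. This hypothesis passes to the pairs $(x\oF,x'\oF)$ and $(x\oZ,x'\oZ)$. So, by induction on $n$,
\begin{equation}\label{eq:comp}
V_n(\lambda,x)\le V_n(\lambda,x')+a .
\end{equation}
Applied to $\psi(y)\le\psi(xy)-\psi(x)$, this gives (a).

By (a) and (W1), $Y_n(\lambda,x)-\psi(x)-V_n(\lambda,\emptyset)$ lies in $[h,P]$. This gives the first part of (b). The bound $Y_n\le V_n+H$ follows from (a) if $P\le H$, and from (W3) and \eqref{eq:comp} otherwise. In the same way, (W2) and $\psi(x\oZ)\ge\psi(x)$ give
\begin{equation}\label{eq:YZ}
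Y_n(\lambda,x)\le V_n(\lambda,x\oZ)+c .
\end{equation}

The shape properties in (c) follow by induction. Indeed, $Q_n^i$ inherits concavity and monotonicity in the coordinates other than $i$. In coordinate $i$ it is affine, with slope $U_n(\lambda[i{:}1],x)-D_n(\lambda[i{:}0],x)\le0$ by (b). The recursion preserves order and $V_1\ge V_0$, so $V_n$ and $Y_n$ are nondecreasing in $n$. The comparison with the true value follows by induction from $\G\varphi\le\varphi$.

Finally, (b) and the concavity of $D_n$ give $Q_n^i(\lambda,x)\le D_n(\lambda,x)-\lambda_ih$. Since $D_n(\lambda,x)\le Y_{n-1}(\Omega\lambda,x)$, (d) follows from \eqref{eq:YZ}.
\end{IEEEproof}

\subsubsection{The value of information}
For a function $\varphi$ of the belief, put
\[
I_i\varphi(\lambda)=\frac{\varphi(\lambda[i{:}\pi])-\pi\varphi(\lambda[i{:}1])-(1-\pi)\varphi(\lambda[i{:}0])}{1-\pi}.
\]
This does not depend on $\lambda_i$. We have $\Omega\pi=\pi$, $\alpha=\rho+(1-\rho)\pi$ and $\beta=(1-\rho)\pi$. So if $\varphi$ is concave in coordinate $i$, then
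\begin{equation}\label{eq:contr}
I_i[\varphi(\Omega\,\cdot)](\lambda)\le\rho\,I_i\varphi(\Omega\lambda).
\end{equation}
The random replacement does not move the values $0$, $\pi$ and $1$. Hence
\begin{equation}\label{eq:avg}
I_i[\G\varphi](\lambda)=\E\,I_i\varphi(\lambda'),
\end{equation}
where $\lambda'$ is resolved and $\lambda'_j=1$ whenever $\lambda_j=1$.

We prove the following statement by induction on $n$.
\begin{quote}
$(A_n)$: If $\lambda$ is resolved and $\lambda_j=1$ for some $j\ne i$, then $I_i[V_n(\Omega\,\cdot,x)](\lambda)\le h$ for every word $x$.
\end{quote}
Statement $(A_0)$ is trivial. Let $n\ge1$ and assume $(A_0),\dots,(A_{n-1})$.

\medskip\noindent\emph{Step 1: the myopic choice is optimal in the relaxed problem at stages $1\le k\le n$.}
By $(A_{k-1})$ and \eqref{eq:avg},
\begin{equation}\label{eq:IU}
I_iU_k(\lambda,x)\le h\qquad\text{whenever $\lambda_j=1$ for some $j\ne i$.}
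\end{equation}
For any $\lambda$, the function $u(z)=U_k(\lambda[j{:}1][i{:}z],x)$ is concave and agrees on $[\pi,1]$ with an affine function $\ell$. Thus $u\le\ell$, and \eqref{eq:IU} says that $\ell(0)\le u(0)+h$. So $u$ is $h$-flat. Lemma~\ref{l:exch} gives, at every belief,
\begin{equation}\label{eq:myo}
V_k(\lambda,x)=\min\{Q_k^0(\lambda,x),Q_k^j(\lambda,x)\}\qquad\text{whenever }\lambda_j=\max_i\lambda_i .
\end{equation}
Together with Lemma~\ref{l:basic}(d), this gives
\begin{equation}\label{eq:near}
V_k(\lambda,x)\ge Q_k^j(\lambda,x)-(c-\lambda_jh)^+\qquad\text{whenever }\lambda_j=\max_i\lambda_i .
\end{equation}

\medskip\noindent\emph{Step 2: $I_iD_n(\lambda,x)\le X$ for all $i$, $\lambda$ and $x$.}
Put $k=n-1$. By \eqref{eq:avg} it suffices to show that $I_i[Y_k(\Omega\,\cdot,x)](\lambda)\le X$ for resolved $\lambda$. This is trivial for $k=0$, so let $k\ge1$. Put $\Delta=\psi(x\oF)-\psi(x)$. By (W3),
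\begin{equation}\label{eq:DP}
\min\{\Delta,P\}\le H .
\end{equation}

\emph{First case: $\lambda_j\le\pi$ for all $j\ne i$.}
Write $\eta^z=(\Omega\lambda)[i{:}z]$. By \eqref{eq:contr} it suffices to prove $I_iY_k(\Omega\lambda,x)\le H$. Let
\[
(a,x')=\begin{cases}(0,\;x\oF)&\text{if }\Delta<P,\\ (\psi(x)+P,\;\emptyset)&\text{if }\Delta\ge P.\end{cases}
\]
Since $c\le h$, \eqref{eq:near} gives $V_k(\eta^1,y)=U_k(\eta^1,y)=\psi(y)+U_k(\eta^1,\emptyset)$ for every word $y$. Hence $Y_k(\eta^1,x)=a+U_k(\eta^1,x')$, and
\[
Y_k(\eta^\pi,x)\le a+Q_k^i(\eta^\pi,x')=\pi Y_k(\eta^1,x)+(1-\pi)\bigl(a+D_k(\eta^0,x')\bigr).
\]
All coordinates of $\eta^0$ are at most $\pi$, so $\Omega\eta^0\ge\eta^0$. By Lemma~\ref{l:basic}(c),
\[
D_k(\eta^0,x')\le Y_{k-1}(\Omega\eta^0,x')\le Y_k(\eta^0,x').
\]
It therefore remains to show that $a+Y_k(\eta^0,x')\le Y_k(\eta^0,x)+H$. We omit the argument $\eta^0$.

If $\Delta\ge P$, parts (a) and (b) of Lemma~\ref{l:basic} give $Y_k(x)=a+V_k(\emptyset)\ge a+Y_k(\emptyset)-H$, as required. If $\Delta<P$, then $\Delta\le H$ by \eqref{eq:DP}. In that case
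\[
Y_k(x\oF)\le V_k(x\oF)+H\qquad\text{and}\qquad Y_k(x\oF)\le\psi(x)+P+V_k(\emptyset)+\Delta ,
\]
so $Y_k(x\oF)\le Y_k(x)+H$.

\emph{Second case: $\lambda_j=1$ for some $j\ne i$.}
For $z\in[0,1]$ let $\xi=\Omega(\lambda[i{:}z])$. Its largest coordinate is $\xi_j=\alpha$. We have $Y_k(\xi,x)=\min\{e_1(z),e_2(z)\}$, where
\[
e_1(z)=V_k(\xi,x\oF),\qquad e_2(z)=\psi(x)+P+V_k(\xi,\emptyset).
\]
By $(A_k)$, the value of $I_i$ for each of $e_1$ and $e_2$ is at most $h$.

Put $\bar U=\alpha U_k(\xi[j{:}1],\emptyset)+(1-\alpha)U_k(\xi[j{:}0],\emptyset)$. By \eqref{eq:near}, \eqref{eq:delta} and Lemma~\ref{l:basic}(b),
\[
V_k(\xi,\emptyset)\ge\bar U+(1-\alpha)h-\delta\ge\bar U,\qquad
V_k(\xi,x\oF)\le Q_k^j(\xi,x\oF)\le\psi(x\oF)+\bar U+(1-\alpha)P .
\]
With Lemma~\ref{l:basic}(a), this yields
\begin{equation}\label{eq:band}
\Delta-P\le e_1(z)-e_2(z)\le\Delta-\alpha P\qquad\text{for all }z .
\end{equation}
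If $\Delta\le\alpha P$, the minimum is $e_1$ for all $z$, and the bound $h\le X$ follows.

Otherwise $\alpha P\le H$ by \eqref{eq:DP}. Let $e$ be one of $e_1,e_2$ that attains the minimum at $z=0$. At $z=\pi$ the minimum is at most $e(\pi)$. At $z=1$ it is at least $e(1)-(1-\alpha)P$, because the interval in \eqref{eq:band} has length $(1-\alpha)P$. Therefore
\[
I_i[Y_k(\Omega\,\cdot,x)](\lambda)\le h+\frac{\pi}{1-\pi}(1-\alpha)P=h+\beta P\le h+\frac{\beta H}{\alpha}\le X .
\]

\medskip\noindent\emph{Step 3: $(A_n)$ holds.}
Let $\lambda_j=1$ with $j\ne i$. Write $\xi^z=(\Omega\lambda)[i{:}z]$ and omit the argument $x$. We must bound
\[
I=\frac{V_n(\xi^\pi)-\pi V_n(\xi^\alpha)-(1-\pi)V_n(\xi^\beta)}{1-\pi}.
\]
Both $i$ and $j$ are largest coordinates of $\xi^\alpha$. So \eqref{eq:near} gives $V_n(\xi^\alpha)\ge Q_n^r(\xi^\alpha)-\delta$ for $r\in\{i,j\}$. By \eqref{eq:myo}, $V_n(\xi^\beta)$ equals $Q_n^0(\xi^\beta)$ or $Q_n^j(\xi^\beta)$.

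Suppose that $V_n(\xi^\beta)=Q_n^0(\xi^\beta)$. Then $V_n(\xi^\beta)\ge Q_n^i(\xi^\beta)-c+\beta h$ by Lemma~\ref{l:basic}(d). Since $Q_n^i$ is affine in coordinate $i$, \eqref{eq:id} gives
\[
V_n(\xi^\pi)\le Q_n^i(\xi^\pi)=\pi Q_n^i(\xi^\alpha)+(1-\pi)Q_n^i(\xi^\beta).
\]
Thus $I\le\pi\delta/(1-\pi)+c-\beta h\le c\le h$, by \eqref{eq:delta}.

Suppose instead that $V_n(\xi^\beta)=Q_n^j(\xi^\beta)$. Use $V_n(\xi^\pi)\le Q_n^j(\xi^\pi)$, and then \eqref{eq:contr}, \eqref{eq:IU} and Step 2:
\begin{align*}
I&\le\frac{\pi\delta}{1-\pi}+I_i[Q_n^j(\Omega\,\cdot)](\lambda)\\
&\le\frac{\pi\delta}{1-\pi}+\rho\Bigl(\alpha\,I_iU_n(\xi^\pi[j{:}1])+(1-\alpha)\,I_iD_n(\xi^\pi[j{:}0])\Bigr)\\
&\le\frac{\beta\delta}{1-\alpha}+\rho\bigl(\alpha h+(1-\alpha)X\bigr).
\end{align*}
This is at most $h$ by \eqref{eq:C}. The induction is complete, and \eqref{eq:myo} holds at every stage.

\subsubsection{Return to the true problem}
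Let $\lambda$ be regular, with largest coordinate $j$. The vectors $\lambda[j{:}0]$ and $\lambda[j{:}1]$ are resolved, so $\G$ has no effect in $Q_n^j(\lambda,x)$. Their images under $\Omega$ are regular, and so is $\Omega\lambda$. By \eqref{eq:myo} and induction on $n$, $V_n$ equals the value of the best myopic policy in the true problem at every regular belief. By Lemma~\ref{l:basic}(c), $V_n$ is at most the true optimal value. Hence $J_T^m(\lambda)=J_T(\lambda)$ for regular $\lambda$, for every waiting cost in our class.

\subsubsection{The average criterion}
The following lemma, with $\kappa=1$, finishes the proof.

\begin{lemma}\label{l:avg}
In the model of Section~\ref{s:pomdp}, suppose that $J_T^m(\lambda)\le\kappa J_T(\lambda)$ for all $T$ and all regular $\lambda$. Then some myopic policy has average loss at most $\kappa g^*$.
\end{lemma}

\begin{IEEEproof}
From any belief, the SU can take action $2$ for $r\ge1$ slots, discard its observations, and then follow the optimal $k$-slot policy for $\vec\pi$. After the first $r$ slots, the law of the channel states is at most $C_r=(1+\rho^r/\min\{\pi,1-\pi\})^N$ times the stationary law. Losses are nonnegative, so $J_k(\lambda)\le rP+C_rJ_k(\vec\pi)$. Since $C_r\to1$ and $\limsup_kJ_k(\vec\pi)/k\le g^*$, we get $\limsup_k\sup_\lambda J_k(\lambda)/k\le g^*$.

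Now divide time into blocks $k=1,2,\dots$. In block $k$, follow the best myopic $k$-slot policy from the current belief. Then take action $2$ once with the myopic choice, which costs at most $P$ and resets the delay. Beliefs stay regular, so the expected loss in block $k$ is at most $\kappa g^*k+o(k)$. The length of a block is negligible compared with the time before it. The average loss is therefore at most $\kappa g^*$.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{p:up}}\label{a:up}
By Theorem~\ref{th:sep} we may assume $H>2h$. Then $h=w(1)$ and $\kappa h=H/2$. With $\psi$ as in \eqref{eq:psi}, define
\[
\psi'(x)=\max\Bigl\{\frac{kH}{2}+\sum_{r=0}^k\psi(x_r)\ :\ k\ge0,\ x=x_0\oF x_1\oF\cdots\oF x_k\Bigr\}.
\]
The factors $x_r$ are arbitrary words, possibly empty. Taking $k=0$ gives $\psi'\ge\psi$. Superadditivity gives $\psi(x)\ge kh+\sum_r\psi(x_r)$ for every factorization, so $\psi'\le\kappa\psi$.

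We check (W1)--(W3) for $\psi'$, with $(H/2,H/2,H)$ in place of $(c,h,H)$.
\begin{itemize}
\item[(W1)] Concatenate optimal factorizations of $x$ and $y$, and merge the two factors at the junction. Superadditivity of $\psi$ gives that of $\psi'$. Also $\psi'(\emptyset)=0$, $\psi'(\oF)\ge H/2$ and $P\ge H$.
\item[(W2)] Take an optimal factorization of $x\oF y$ and change the displayed $\oF$ to $\oZ$. If this letter lies inside a factor, the value falls by $c_s\le H/2$. If it is a separator, merge it with the two adjacent factors. By superadditivity the value falls by at most $H/2$.
\item[(W3)] If $P>H$, then $H=w(\infty)$. Take an optimal factorization of $x\oF y$ and delete the displayed $\oF$. Inside a factor, this lowers the value by at most $w(\infty)$. At a separator, merging the adjacent factors lowers it by at most $H/2$.
\end{itemize}
These constants satisfy \eqref{eq:C} by the first part of Appendix~\ref{a:sep}. So, from any regular belief, some myopic policy is optimal for $\psi'$ over $T$ slots. On every sample path, the loss under $\psi'$ lies between the true loss and $\kappa$ times the true loss. Hence $J_T^m(\lambda)\le\kappa J_T(\lambda)$. Lemma~\ref{l:avg} gives $g^m\le\kappa g^*$.

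\subsection{Proof of Proposition \ref{p:low}}\label{a:low}
Every outcome other than $\oS$ costs at least $s=\min\{w(1)-c_s,P\}>0$. Beliefs starting from $\vec\pi$ never exceed $\alpha$, so $g^*\ge(1-\alpha)s>0$.

Since $\bar H\ge h>0$, we can fix $\pi$ so small that
\[
\Gamma=\bar H\,\frac{1-\pi}{\pi}-P>0 .
\]
For $0<\varepsilon<1-\pi$, take $\alpha=1-\varepsilon$ and $\beta=\pi\varepsilon/(1-\pi)$. Then $\rho>0$ and the stationary idle probability is $\pi$.

\subsubsection{A lower bound for myopic policies}
Run any myopic policy for $T$ slots from $\vec\pi$, and let $\Lambda$ be its expected loss. Call an idle observation a \emph{discovery} if the sensed channel had belief at most $\pi$. After a busy observation, all beliefs stay at most $\pi$ until the next idle observation, which is therefore a discovery. Let $n_d$ and $n_b$ count discoveries and busy observations. Comparing their conditional probabilities in each slot gives
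\[
\E n_b\ge\frac{1-\pi}{\pi}\,\E n_d .
\]

Consider a packet that meets $k\ge1$ busy observations. If it leaves on the dedicated channel, it loses at least $w(1)+\dots+w(k-1)+P\ge k\bar H$. Otherwise it loses at least $w(1)+\dots+w(k)\ge k\bar H-P$, and it either ends with a discovery or is the last packet. Summing over packets,
\begin{equation}\label{eq:L1}
\Lambda\ge\bar H\,\E n_b-P(\E n_d+1)\ge\Gamma\,\E n_d-P .
\end{equation}

Let $n_0$ count the outcomes other than $\oS$, so that $\E n_0\le\Lambda/s$. At least $T-1-2n_0$ slots are sensing slots that directly follow an outcome $\oS$. In each such slot the sensed channel has belief $\alpha$, so it is busy with conditional probability $\varepsilon$. Each of these busy observations, except possibly the last, is followed by a discovery before the next one occurs. Hence
\[
\E n_d\ge\varepsilon\,(T-1-2\Lambda/s)-1 .
\]
Substituting in \eqref{eq:L1} and letting $T\to\infty$ gives, for every $N$,
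\begin{equation}\label{eq:gm}
g^m\ge\frac{\Gamma\varepsilon}{1+2\Gamma\varepsilon/s}.
\end{equation}

\subsubsection{Two interleaved round robins}
Let $N$ be even. Assign half of the channels to odd slots and the other half to even slots. Within each half, keep a channel until it is found busy, and then move to the next one in a fixed cyclic order. Take action $1$ when $l=1$ and action $2$ when $l=2$.

Let $p_t$ be the probability of a busy observation in slot $t$. After an idle observation, the next observation in the same half is busy with probability $1-\Omega\alpha=(1+\rho)\varepsilon\le2\varepsilon$. After a busy observation, the next channel of that half has either never been sensed, or is sensed at least $N$ slots after its last observation. Its belief is then at least $\pi(1-\rho^N)$. Therefore
\[
p_{t+2}\le2\varepsilon+\bigl(1-\pi(1-\rho^N)\bigr)p_t,\qquad \limsup_tp_t\le p:=\frac{2\varepsilon}{\pi(1-\rho^N)} .
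\]
The observations in the two halves are independent. The dedicated channel is used only after two consecutive busy observations, so the expected loss in slot $t\ge2$ is at most $w(1)p_t+Pp_{t-1}p_t$. Hence
\begin{equation}\label{eq:gs}
g^*\le w(1)p+Pp^2 .
\end{equation}

Divide \eqref{eq:gm} by \eqref{eq:gs}. Let $N\to\infty$ and then $\varepsilon\to0$. The resulting lower bound on the supremum of $g^m/g^*$ is
\[
\frac{\Gamma\pi}{2w(1)}=\frac{(1-\pi)\bar H-\pi P}{2w(1)} .
\]
Letting $\pi\to0$ proves the proposition.

\subsection{Proof of Theorem \ref{th:price}}\label{a:price}
For every $P$ we have $H/h\le w(\infty)/w(1)$. Proposition~\ref{p:up} therefore gives the upper bound, and the ratio is always at least $1$.

Let $0<M<w(\infty)$ and choose $l_0$ with $w(l_0)\ge M$. If $P\ge Ml_0$, then for every $K\ge1$
\[
w(1)+\dots+w(K-1)+P\ge M(K-l_0)+P\ge MK .
\]
Thus $\bar H\ge M$, and Proposition~\ref{p:low} shows that the supremum is at least $M/(2w(1))$. Letting $M$ increase to $w(\infty)$ proves the formula.

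If $w(\infty)\le2w(1)$, Theorem~\ref{th:sep} supplies an average optimal myopic policy for all parameters. If $w(\infty)>2w(1)$, the formula shows that $g^m>g^*$ for some parameters.

\end{document}
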